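# Light Cones and the Validity of Classical Inference for Distributed Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when data collected by a network of bandit agents can be analyzed as if the design had been fixed in advance. The answer depends on light cones, the sets of observations that can reach each decision. In fixed dimension, pooled least squares is asymptotically normal under any algorithm if every light cone carries leverage $o(1/\log N)$ and the Gram matrix is not much smaller than its mean. Here $N$ is the total sample size. Neither stability nor forced exploration is assumed, and the logarithm is sharp. In growing dimension $d$, under an exploration floor, one network index $\rho$ gives two sharp thresholds. The worst-case bias of least squares is of order $\sqrt d\,\rho$ standard errors on every network, and Wald inference is valid for all algorithms if and only if $\sqrt d\,\rho\to0$. A corrected estimator attains the fixed-design Gaussian limit whenever $\rho\to0$, and otherwise no estimator can guarantee that limit.

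**Key words.** Distributed contextual bandit, confidence intervals, martingale central limit theorem, leverage, price of adaptivity

## 1 Introduction

A contextual bandit algorithm uses earlier rewards to choose later actions, so the design is correlated with the noise. Least squares may then have a non-Gaussian limit, notably when arms are tied [5, 25].

The classical sufficient condition for normality is the stability condition of Lai and Wei [13], which requires the normalized Gram matrix to have a deterministic limit. Praharaj and Khamaru [17] enforce it by regularizing the algorithm, and Shen et al. [19] weaken it to a directional version. Stability can conflict with optimal regret [4, 18], and Wang et al. [22] quantify the bias left by bandit sampling. Another approach reweights the data [5, 9], usually at the cost of longer intervals. Khamaru et al. [12] show that adaptivity can inflate the error of one coordinate by a factor $\sqrt d$. Lin et al. [15] reduce this factor when only a few covariates are adaptive.

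For networks, Yan and Liu [24] extend the online inference of Chen et al. [2]. They obtain random scaling intervals for an ε-greedy algorithm driven by distributed stochastic gradient descent. Their network is fixed, and their argument uses a deterministic limit for the conditional covariance of the gradients. Gu and Chen [8] and Bonnerjee et al. [1] let the network grow, with non-adaptive data. Zhang et al. [26] treat many users who share a smooth policy converging to a deterministic target. Mikusheva et al. [16] treat feedback within independent clusters.

These works leave open how the network itself affects inference. In a network, time is only partially ordered, because a decision cannot react to observations that have not reached it. We show that this restriction can take the place of stability.

- **A central limit theorem without stability** (Theorem 3.1). Huber's condition for fixed designs [11] asks that each observation have small leverage. We prove an adaptive counterpart, which asks that each light cone have small total leverage. This quantity is computable from the hat matrix and the communication pattern. Ties, discontinuous policies, rarely pulled arms and random limits of the Gram matrix are all allowed. Proposition 3.1 shows that the threshold is sharp.

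- **The price of adaptivity on every network** (Theorem 3.2). The worst-case bias of least squares is of order $\sqrt d\,\rho$ standard errors, where $\rho$ is the average square root of the fraction of data visible to a decision. An ε-greedy rule attains this order on every communication pattern.

- **The boundary for fixed-design accuracy** (Theorems 3.3 and 3.4). If $\rho\to0$, a correction that uses no propensities removes the factor $\sqrt d$ without lengthening the interval. If $\rho\not\to0$, no estimator has the fixed-design limit near a tie, under any ε-greedy rule that learns at the rate the network permits.

The normality results concern large networks in which each decision sees a small part of the data, and the data are pooled after the experiment. On a fixed connected network $\rho\to2/3$, and our results there are impossibility results.

Section 2 gives the model, the corrected estimator and three lemmas. Section 3 contains the main theorems, and Section 4 gives examples. The lemmas are proved in the Appendix.

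We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and $|A|$ for cardinality. Limits are along arbitrary sequences of networks, instances and algorithms with $N\to\infty$. Positive constants $c,C$ do not depend on $N$, the network or the algorithm.

## 2 Problem Setting and Algorithm

There are $n$ agents and $T$ rounds, hence $N=nT$ *decisions* $k=(i,t)$. At decision $k$, agent $i$ sees a context $x_k$, chooses an arm $a_k$ and receives
$$y_k=\phi_k^\top\beta^*+e_k,\qquad \phi_k=\phi_i(x_k,a_k)\in\mathbb R^d .$$
Context distributions may differ across agents and rounds.

A *communication pattern* specifies in advance who may send to whom after each round. Messages are unrestricted. The *light cone* $B_k$ of $k=(i,t)$ consists of the earlier decisions of agent $i$, together with all decisions from which a chain of permitted messages reaches $i$ before round $t$. Thus
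$$j\in B_k\ \Longrightarrow\ B_j\subset B_k. \tag{2.1}$$
A set $D$ is *closed* if $B_k\subset D$ for all $k\in D$. Unions of light cones are closed.

All randomness comes from independent seeds: a shared seed $\omega_0$, and a seed $\omega_k$ generating the context, noise and private coins of decision $k$. Put $\mathcal F_A=\sigma(\omega_0,\omega_j:j\in A)$. A *distributed algorithm* chooses $a_k$ from $x_k$, the shared and private coins, and the records in $B_k$. Hence $(\phi_k,e_k)$ is $\mathcal F_{B_k\cup\{k\}}$-measurable.

For a deterministic unit vector $w$, define
$$G=\sum_k\phi_k\phi_k^\top,\qquad \hat\beta=G^{-1}\sum_k\phi_ky_k,\qquad Z=\frac{w^\top(\hat\beta-\beta^*)}{\sqrt{w^\top G^{-1}w}},$$
with arbitrary values when $G$ is singular. We measure the information available to decisions by
$$\Lambda=\max_k\sum_{j\in B_k\cup\{k\}}\phi_j^\top G^{-1}\phi_j,\qquad \rho=\frac1N\sum_k\sqrt{\frac{|B_k|}{N}},\qquad \kappa=\sqrt d\,\rho .$$

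**Assumption 2.1.** *Given $\mathcal F_{B_k}$ and $\phi_k$, the error $e_k$ has mean $0$, variance $1$ and moment generating function at most $e^{b^2z^2/2}$, for a constant $b$.*

**Assumption 2.2.** *For unit vectors $u$, $\mathbb E[e^{(u^\top\phi_k)^2}\mid\mathcal F_{B_k}]\le2$. Moreover, $H_k:=\mathbb E[\phi_k\phi_k^\top\mid\mathcal F_{B_k}]\succeq\lambda I$ for a constant $\lambda\in(0,1)$.*

An unknown common variance may be replaced by a consistent estimate. The first part of Assumption 2.2 holds for sub-Gaussian features after a constant rescaling, and it implies $H_k\preceq I$. The second part holds under ε-greedy exploration with fixed ε, a fixed number of arms and nondegenerate contexts. Section 3.1 does not use Assumption 2.2.

For a set $A$ of decisions, write
$$S_A=\frac1{\sqrt N}\sum_{k\in A}\phi_ke_k,\qquad J_A=\frac1N\sum_{k\in A}H_k,\qquad \hat J_A=\frac1N\sum_{k\in A}\phi_k\phi_k^\top .$$
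We omit the subscript when $A$ contains all decisions.

The following estimator is computed after the experiment and is analyzed in Section 3.3.

---

**Algorithm 1** Polled one-step estimator of $w^\top\beta^*$

1. Set $L=\lceil\lambda^{-1}\log(2d)\rceil$, $\eta=\max\{\rho^{1/4},\sqrt{d/T},L/\sqrt T,L\sqrt{d/N}\}$ and $m=\lceil\eta^{-2}\rceil$.
2. Split the rounds into an initial period of $T_0$ rounds followed by $L$ blocks, where block $l$ has $\lceil\eta T/l^2\rceil$ rounds. Let $A_l$ be the decisions in block $l$.
3. Draw agents $i_1,\dots,i_m$ independently and uniformly. Let $P$ be the average of $\phi_k\phi_k^\top$ over their first $T_0$ rounds. Set $\hat v=P^{-1}w$ if $P\succeq\lambda I/2$, and $\hat v=0$ otherwise.
4. Let $D=\bigcup_{j\le m}B_{(i_j,T_0+1)}$, and let $A_0$ be the initial-period decisions outside $D$. Set $c_k=0$ on $D$, $c_k=\hat v^\top\phi_k/N$ on $A_0$, and $r_0=w-\sum_{k\in A_0}c_k\phi_k$.
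5. For $l=1,\dots,L$, set $c_k=r_{l-1}^\top\phi_k/|A_l|$ on $A_l$ and $r_l=r_{l-1}-\sum_{k\in A_l}c_k\phi_k$.
6. Return $\tilde\beta_w=w^\top\hat\beta+\sum_kc_k(y_k-\phi_k^\top\hat\beta)$.

---

Line 3 forecasts the final Gram matrix from a few agents. Line 4 discards everything those agents could have seen, which makes the forecast predictable for the remaining data. Line 5 removes the residual by a block version of the decorrelation method of [5].

Call an enumeration of the decisions *admissible* if each $k$ comes after all of $B_k$.

**Lemma 2.1** (Reordering). *Let Assumption 2.1 hold.*

*(i) Every closed set is an initial segment of an admissible enumeration. In any admissible enumeration, the law of $(\phi_k,e_k)$ given the earlier seeds equals its law given $\mathcal F_{B_k}$.*

*(ii) Suppose that all $H_k\preceq I$, that $D$ is closed, and that $V$ is $\mathcal F_D$-measurable with $\|V\|\le c_V$. Then*
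$$\|V^\top S_D\|_2\le c_V\sqrt{d|D|/N},\qquad \mathbb E\,V^\top S_{D^c}=0,\qquad \|V^\top S_{D^c}\|_2\le\|V\|_2 .$$

**Lemma 2.2** (Concentration). *Under Assumption 2.2, every deterministic set $A$ satisfies*
$$\mathbb E\Big\|\sum_{k\in A}(\phi_k\phi_k^\top-H_k)\Big\|^2\le Cd(|A|+d).$$
*The same bound holds given $\mathcal F_D$, for any closed $D$ disjoint from $A$.*

**Lemma 2.3** (Forecasting). *Let Assumptions 2.1–2.2 hold. Let a closed set $D$ and a set $A\subset D^c$ be chosen by a randomization independent of the seeds. Let $V$ be determined by this randomization and $\mathcal F_D$, with $\|V\|\le C$. If $\|V-J^{-1}w\|\to0$ and $|A|/N\to1$ in probability, then*
$$V^\top S_A\big/\sqrt{w^\top J^{-1}w}\xrightarrow{d}\mathcal N(0,1).$$

The index $\rho$ also limits how well the network can learn.

**Proposition 2.1.** *Let $T\ge2$. Every distributed algorithm has expected total regret at least $3\sqrt N/(64\rho)$ on some two-armed bandit with unit-variance Gaussian rewards.*

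*Proof.* Compare the mean vectors $(\delta,0)$ and $(0,\delta)$, where $\delta=1/(4\rho\sqrt N)$. By Markov's inequality, at least half of the decisions satisfy $\sqrt{|B_k|}\le2\rho\sqrt N$. For these, the two laws of $a_k$ have Kullback–Leibler divergence at most $|B_k|\delta^2/2\le1/8$. By Pinsker's inequality, their error probability averaged over the two instances is at least $3/8$. The average regret is therefore at least $3N\delta/16$. □

## 3 Statistical Inference

### 3.1 Inference without Stability or Forced Exploration

**Theorem 3.1.** *Let $d$ be fixed and let Assumption 2.1 hold. Suppose that $\mathbb EG$ is finite, that $G$ is invertible with probability tending to one, and that*

*(i) $\Lambda\log N\to0$ in probability;*

*(ii) $\operatorname{tr}(G^{-1}\,\mathbb EG)=O_P(1)$.*

*Then, under any distributed algorithm,*
$$Z\xrightarrow{d}\mathcal N(0,1),\qquad (\hat\beta-\beta^*)^\top G(\hat\beta-\beta^*)\xrightarrow{d}\chi^2_d .$$

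We show that tilting the noise by one standard error does not change the limiting law of the design. The passage from this invariance to mixed normality is classical [14]. The invariance itself comes from identity (3.4), which involves the noise only through intersections of light cones.

*Proof.* **Step 1: truncation.** Let $\Gamma=\mathbb EG$, $\psi_k'=\Gamma^{-1/2}\phi_k$ and $Q'=\sum_k\psi'_k\psi_k'^\top$. Then $\mathbb E\operatorname{tr}Q'=d$ and
$$\|\psi'_j\|^2\le(\operatorname{tr}Q')\,\phi_j^\top G^{-1}\phi_j .$$
By (i), there are deterministic $\tau=\tau_N>0$ with $\tau\log N\to0$ such that, with probability tending to one,
$$\psi_k:=\psi'_k\,\mathbf 1\Big\{\sum_{j\in B_k\cup\{k\}}\|\psi'_j\|^2\le\tau\Big\}$$
equals $\psi_k'$ for all $k$. Each $\psi_k$ is determined by $\mathcal F_{B_k}$ and $\phi_k$, and
$$\psi_k\ne0\ \Longrightarrow\ \sum_{j\in B_k\cup\{k\}}\|\psi_j\|^2\le\tau. \tag{3.1}$$
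Put $M=\sum_k\psi_ke_k$ and $Q=\sum_k\psi_k\psi_k^\top$. Since $\mathbb E\|M\|^2=\mathbb E\operatorname{tr}Q\le d$, the pair $(M,Q)$ is tight.

**Step 2: tilting.** Fix $u\in\mathbb R^d$ and a matrix $A\succeq0$, on which constants in this proof may depend. Define
$$c_k=u^\top\psi_k,\qquad g_k=\psi_k^\top A\psi_k,\qquad f=\sum_kg_k=\operatorname{tr}(AQ).$$
For large $N$ we have $|c_k|\le1$ and $0\le g_k\le1$.

Let $K_k(z)=\log\mathbb E[e^{ze_k}\mid\mathcal F_{B_k},\phi_k]$. By Assumption 2.1, $0\le K_k(z)\le b^2z^2/2$, and the first three derivatives of $K_k$ are uniformly bounded on $[-2,2]$. Hence, for $|z|\le1$ and all real $x$,
$$K_k(z)=z^2/2+O(|z|^3),\qquad K_k(z+x)-K_k(z)-xK_k'(z)\le Cx^2 . \tag{3.2}$$

For $s\in[0,1]$, let $\mathbb P_s$ have density $\mathsf L_s=\prod_k\ell_k$, where $\ell_k=\exp\{sc_ke_k-K_k(sc_k)\}$. Put
$$\zeta_k=c_k\{e_k-K'_k(sc_k)\},\qquad \zeta(I)=\sum_{j\in I}\zeta_j .$$
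By Lemma 2.1(i), in every admissible enumeration $\ell_k$ has mean one given the earlier seeds and $\phi_k$. Under $\mathbb P_s$ and the same conditioning, $\zeta_k$ has mean zero, and by (3.2) $e^{x\zeta_k}$ has mean at most $e^{Cx^2c_k^2}$. The exponential supermartingale bound gives, for each deterministic set $I$,
$$\mathbb P_s\Big(|\zeta(I)|>x,\ \sum_{j\in I}\|\psi_j\|^2\le\tau\Big)\le2e^{-cx^2/\tau}. \tag{3.3}$$

We next bound $\mathbb E_sf$. Listing $B_k$ first and then $k$ shows that $\mathbb E_sg_k=\mathbb E[g_k\prod_{j\in B_k}\ell_j]$. Let $q=\log N$. Since $K_j\ge0$, the sub-Gaussian supermartingale and (3.1) give, for large $N$,
$$\mathbb E\Big[\mathbf 1\{g_k>0\}\prod_{j\in B_k}\ell_j^{\,q}\Big]\le e^{b^2q^2\|u\|^2\tau/2}\le 2^q .$$
By Hölder's inequality and $g_k\le1$, we get $\mathbb E_sg_k\le2(\mathbb Eg_k)^{1-1/q}$. Concavity then yields
$$\mathbb E_sf\le2N^{1/q}(\mathbb Ef)^{1-1/q}\le C .$$

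**Step 3: invariance of the design.** Let $\Phi(s)=\mathbb E_se^{-f}$, so that $\Phi'(s)=\sum_j\mathbb E_s[\zeta_je^{-f}]$. Define
$$f_j=\sum_{k:\,j\in B_k}g_k,$$
the contribution of the decisions that can see observation $j$.

By (2.1), the set $\{k\ne j:j\notin B_k\}$ is closed and contains $B_j$. List it first, followed by $j$. Then $f-f_j$ is determined by the earlier seeds and $\phi_j$, so $\mathbb E_s[\zeta_je^{-(f-f_j)}]=0$. Subtracting these zero terms and expanding $e^{f_j}$ gives
$$\begin{aligned}\Phi'(s)&=-\mathbb E_s\Big[e^{-f}\sum_j\zeta_j(e^{f_j}-1)\Big]\\&=-\mathbb E_s\Big[e^{-f}\sum_{r\ge1}\frac1{r!}\sum_{k_1,\dots,k_r}g_{k_1}\cdots g_{k_r}\,\zeta(B_{k_1}\cap\dots\cap B_{k_r})\Big].\end{aligned} \tag{3.4}$$

Let $\Xi$ be the supremum of $r^{-1/2}|\zeta(B_{k_1}\cap\dots\cap B_{k_r})|$ over all $r\ge1$ and all tuples with $g_{k_1}\cdots g_{k_r}>0$. Set $\Xi=0$ if there is no such tuple. By (3.1), (3.3) and a union bound,
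$$\mathbb P_s(\Xi>x)\le2\sum_{r\ge1}\big(Ne^{-cx^2/\tau}\big)^r .$$
Hence $\mathbb E_s\Xi^2\le C\tau\log N$. Jensen's inequality for the Poisson distribution now gives
$$|\Phi'(s)|\le\mathbb E_s\Big[\Xi\sum_{r\ge1}e^{-f}\frac{f^r}{r!}\sqrt r\Big]\le\mathbb E_s\big[\Xi\sqrt f\big]\le C\sqrt{\tau\log N}.$$
Consequently,
$$\mathbb E\big[\mathsf L_1e^{-\operatorname{tr}(AQ)}\big]-\mathbb E\big[e^{-\operatorname{tr}(AQ)}\big]\to0. \tag{3.5}$$

**Step 4: identification of the limit.** Take a subsequence on which $(M,Q)\xrightarrow{d}(M_\infty,Q_\infty)$. By (3.2),
$$\log\mathsf L_1=u^\top M-\tfrac12u^\top Qu+o_P(1).$$
If $A\succeq b^2uu^\top$, then
$$\mathbb E[\mathsf L_1^2e^{-2f}]\le\mathbb E\exp\Big\{2\sum_kc_ke_k-2b^2\sum_kc_k^2\Big\}\le1 .$$
By uniform integrability, (3.5) implies for all such $A$ that
$$\mathbb E\Big[\big(e^{u^\top M_\infty-u^\top Q_\infty u/2}-1\big)e^{-\operatorname{tr}(AQ_\infty)}\Big]=0 .$$
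Uniqueness of Laplace transforms on the positive semidefinite cone gives $\mathbb E[e^{u^\top M_\infty}\mid Q_\infty]=e^{u^\top Q_\infty u/2}$ almost surely. This holds simultaneously for all rational $u$, so $M_\infty$ is $\mathcal N(0,Q_\infty)$ given $Q_\infty$.

Condition (ii) says that $\operatorname{tr}(Q'^{-1})$ is tight, so $Q_\infty$ is invertible. Let $v=\Gamma^{-1/2}w/\|\Gamma^{-1/2}w\|$, and pass to a further subsequence on which $v$ converges. With probability tending to one, the two statistics equal
$$v^\top Q^{-1}M\big/\sqrt{v^\top Q^{-1}v}\qquad\text{and}\qquad M^\top Q^{-1}M .$$
Given $Q_\infty$, their limits are $\mathcal N(0,1)$ and $\chi^2_d$. Every subsequence has such a further subsequence, which proves the theorem. □

For a bandit without contexts, let $N_a$ be the number of pulls of arm $a$. Condition (i) says that the largest number of such pulls in any light cone is $o_P(N_a/\log N)$. Condition (ii) says that $\mathbb EN_a/N_a$ is tight. Stability would force $N_a$ to concentrate, whereas (ii) allows $N_a/\mathbb EN_a$ to have any positive random limit. No lower bound on $N_a/N$ is needed. We do not know whether (ii) can be removed.

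The logarithm in (i) cannot be removed. The example below is modeled on Talagrand's random monotone function [20].

**Proposition 3.1.** *For every $c>0$ there is a sequence of experiments with $d=1$, satisfying Assumption 2.1 and condition (ii), in which $\Lambda\log N\le c$ and $Z$ converges to a law with negative mean.*

*Proof.* Take $T=2$, $\beta^*=0$ and uniform $\pm1$ errors. Arm 1 has feature $1$ and arm 2 has feature $0$. Fix $\gamma>0$ and let $B=\lceil\gamma\sqrt m\rceil$.

There are $m$ leaders, who pull arm 1 in round 1, and $m2^B$ followers. Each follower hears from $B$ leaders drawn uniformly with replacement. It pulls arm 1 in round 2 if all rewards it heard equal $1$. All other decisions use arm 2.

Let $\sqrt m\,\xi_m$ be the sum of the leaders' first rewards, and let $X$ count the followers who pull arm 1. Given those rewards, $X$ is binomial with mean $m(1+\xi_m/\sqrt m)^B\le me^{B\xi_m/\sqrt m}$. Hence $\mathbb EX=O(m)$ and $X/m-e^{\gamma\xi_m}\to0$ in probability. By Markov's inequality over the random links, both properties hold for some deterministic sequence of patterns.

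Since $G=m+X\ge m$, condition (ii) holds and $\Lambda\le(B+1)/m$. Also $\log N\sim B\log2$, so eventually $\Lambda\log N\le\gamma^2$. Finally, for independent standard normals $\xi,\xi'$,
$$Z\xrightarrow{d}\frac{\xi+e^{\gamma\xi/2}\xi'}{\sqrt{1+e^{\gamma\xi}}}.$$
The mean of this limit is negative because the denominator increases with $\xi$. Take $\gamma^2=c$. □

### 3.2 The Price of Adaptivity in Growing Dimension

Let $\mathcal E=\{\hat J\succeq\lambda I/2\}$ and $\Delta=\sqrt N\,w^\top(\hat\beta-\beta^*)\mathbf 1_{\mathcal E}$. The indicator ensures that moments exist. Under Assumption 2.2, Lemma 2.2 gives $\mathbb P(\mathcal E^c)\le Cd/N$.

**Theorem 3.2.** *(i) Let Assumptions 2.1–2.2 hold and $T\ge\max\{d,2\}$. On every communication pattern, every distributed algorithm satisfies*
$$|\mathbb E\Delta|\le C\kappa,\qquad\mathbb E|\Delta|\le C(1+\kappa).$$
*If $\kappa\to0$, then $Z\xrightarrow{d}\mathcal N(0,1)$.*

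*(ii) Let $d\ge4$ be even with $d=o(T)$. On every sequence of communication patterns there is a two-armed ε-greedy experiment, with fixed ε and satisfying Assumptions 2.1–2.2, for which $\mathbb E\Delta\le-c\kappa$ for large $N$. In this experiment $Z\xrightarrow{d}\mathcal N(0,1)$ only if $\kappa\to0$.*

*Proof.* **Part (i).** Let $v=J^{-1}w$. On $\mathcal E$ use the resolvent identity, and off $\mathcal E$ use $\|\hat J-J\|\ge\lambda/2$. In both cases
$$|\Delta-v^\top S|\le2\lambda^{-2}\|\hat J-J\|\,\|S\|.$$
Since $|B_{(i,t)}|\ge t-1$, we have $\rho\ge c\sqrt{T/N}$. Lemma 2.2 and $\mathbb E\|S\|^2\le d$ therefore give
$$\mathbb E|\Delta-v^\top S|\le Cd/\sqrt N\le C\kappa\sqrt{d/T}. \tag{3.6}$$

We represent $v$ by a randomized Neumann series, as in the von Neumann–Ulam method [6]. Independently of the data, draw $R$ with $\mathbb P(R=r)=\lambda(1-\lambda)^r$ for $r\ge0$. Then draw independent uniform decisions $k_1,\dots,k_R$ and set
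$$V=\lambda^{-1}(1-\lambda)^{-R}(I-H_{k_1})\cdots(I-H_{k_R})w,\qquad D=B_{k_1}\cup\dots\cup B_{k_R}.$$
Then $\|V\|\le1/\lambda$, and the mean of $V$ given the seeds is $\sum_r(I-J)^rw=v$. Given the draws, $V$ is $\mathcal F_D$-measurable. Subadditivity of the square root gives
$$\mathbb E\sqrt{|D|/N}\le\rho\,\mathbb ER\le\rho/\lambda .$$
Apply Lemma 2.1(ii) given the draws and average. This yields
$$|\mathbb E\,v^\top S|\le\kappa/\lambda^2,\qquad\mathbb E|v^\top S|\le\kappa/\lambda^2+1/\lambda .$$
Together with (3.6), this proves both moment bounds.

Now suppose $\kappa\to0$, and choose $m\to\infty$ with $m\kappa\to0$. Let $\bar V$ average $m$ independent draws of $V$, and let $\bar D$ be the union of their sets $D$. Then
$$\mathbb E\|\bar V-v\|^2\le\frac1{\lambda^2m},\qquad\mathbb E\sqrt{|\bar D|/N}\le\frac{m\rho}\lambda .$$
Let $(\bar V',\bar D')$ use $m$ fresh draws on the same data. Jensen's inequality and Lemma 2.1(ii), applied to $\bar D\cup\bar D'$, give
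$$\mathbb E|(\bar V-v)^\top S|\le\mathbb E|(\bar V-\bar V')^\top S|\le\frac{4m\kappa}{\lambda^2}+\frac{\sqrt2}{\lambda\sqrt m}\to0 .$$
Also $\mathbb E|\bar V^\top S_{\bar D}|\le m\kappa/\lambda^2\to0$. Hence $\Delta=\bar V^\top S_{\bar D^c}+o_P(1)$. Lemma 2.3 and $\|\hat J-J\|=o_P(1)$ give the normal limit.

**Part (ii).** Let $q=d/2-1$ and $x_k=(1,z_k)$ with $z_k\sim\mathcal N(0,I_q)$. Take $\phi_k=(\mathbf 1\{a_k=1\}x_k,\mathbf 1\{a_k=2\}x_k)$, $\beta^*=0$ and independent standard normal errors. Let $w$ select the intercept of arm 1.

Put $s_k=1$ for arm 1 and $s_k=-1$ for arm 2. Each decision forms a moment estimate of the direction of the slope difference,
$$U_k=\sum_{j\in B_k}s_jz_jy_j,\qquad u_k=U_k/\|U_k\|,$$
with $u_k=0$ if $B_k$ is empty. It pulls arm 1 with probability $\frac12+\frac{1-\varepsilon}2\operatorname{sign}(z_k^\top u_k)$.

With $\gamma=(1-\varepsilon)\sqrt{2/\pi}$, the two diagonal blocks of $H_k$ are
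$$\frac12\begin{pmatrix}1&\pm\gamma u_k^\top\\ \pm\gamma u_k&I_q\end{pmatrix},$$
with the plus sign for arm 1. Thus $\frac{1-\gamma}2I\preceq H_k\preceq I$. Assumption 2.2 holds after a constant rescaling, which leaves $Z$ unchanged and multiplies $\Delta$ by a constant. We compute with the unscaled features.

Let $(S^0,S^1)$ be the arm-1 block of $S$, let $\bar u=N^{-1}\sum_ku_k$, and set
$$Y_\alpha=(S^0-\gamma\bar u^\top S^1)(1-\gamma^2\|\bar u\|^2)^{-\alpha}.$$
Block inversion gives $v^\top S=2Y_1$ and $v^\top S/\sqrt{w^\top v}=\sqrt2\,Y_{1/2}$.

Fix $k$ and write $U_k=X_1-X_2$, where $X_a=\sum_{j\in B_k,\,a_j=a}z_je_j$. By Lemma 2.1(ii), $\sqrt N\,\mathbb E[u_k^\top S^1]=\mathbb E[u_k^\top X_1]$. Exchanging the arm labels preserves the law of the experiment, swaps $X_1$ and $X_2$, and reverses $u_k$. Therefore $\mathbb E[u_k^\top X_1]=\frac12\mathbb E\|U_k\|$.

Given the earlier seeds and $z_j$, the variable $s_je_j$ is standard normal. So $U_k$ is a sum of $|B_k|$ independent copies of $z_je_j$, and
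$$\mathbb E\|U_k\|=\mathbb E\sqrt{\chi^2_{|B_k|}}\ \mathbb E\sqrt{\chi^2_q}\ge\frac2\pi\sqrt{q|B_k|}.$$
Since $q\ge d/4$, it follows that $\mathbb EY_0\le-\gamma\kappa/(2\pi)$.

For $\alpha\in\{\frac12,1\}$, the Taylor coefficients of $(1-x)^{-\alpha}$ lie in $(0,1]$. The variable $\|\bar u\|^{2r}Y_0$ is an average of terms $V^\top S$ over $(2r+1)$-tuples of decisions. In each term, $\|V\|\le2$ and $V$ is determined by the union of the corresponding light cones. Lemma 2.1(ii) bounds the absolute value of its mean by $2(2r+1)\kappa$. Choose ε so that $\gamma=1/100$. Then
$$\mathbb EY_\alpha\le-\frac{\gamma\kappa}{2\pi}+2\kappa\sum_{r\ge1}(2r+1)\gamma^{2r}\le-\frac{\gamma\kappa}{4\pi}. \tag{3.7}$$
With (3.6) and $d=o(T)$, this gives $\mathbb E\Delta\le-c\kappa$.

Lemma 2.1(ii) and Minkowski's inequality give $\|Y_{1/2}\|_2\le C\|Y_0\|_2\le C(1+\kappa)$. By (3.6) and Lemma 2.2, $Z=\sqrt2\,Y_{1/2}+o_P(1+\kappa)$. Suppose that $Z\xrightarrow{d}\mathcal N(0,1)$ while $\kappa$ tends to a limit in $(0,\infty]$ along a subsequence. Then $Y_{1/2}/(1+\kappa)$ is bounded in $L^2$ and converges in law to a centered variable. Its mean tends to zero, contradicting (3.7). □

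The factor $\sqrt d$ known for fully sequential designs [12, 15] is the case $\rho\asymp1$. For least squares, Theorem 3.2 identifies its replacement on every network, including directed, irregular and time-varying ones.

### 3.3 Inference with Fixed-Design Accuracy

**Theorem 3.3.** *Let Assumptions 2.1–2.2 hold, with $d=o(T)$ and $d\log^2(2d)=o(N)$. If $\rho\to0$, then under every distributed algorithm the output of Algorithm 1 satisfies*
$$\frac{\tilde\beta_w-w^\top\beta^*}{\sqrt{w^\top G^{-1}w}}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* The hypotheses give $\eta\to0$ and $\eta T/L^2\ge1/\eta$. For large $N$ and $1\le l\le L$, we therefore have
$$\eta T\le T-T_0\le2\eta T,\qquad|A_l|\ge\eta N/l^2,\qquad d/|A_l|\le\eta .$$
Since $\sum_kc_k\phi_k=w-r_L$,
$$\sqrt N(\tilde\beta_w-w^\top\beta^*)=\hat v^\top S_{A_0}+\sqrt N\sum_{l=1}^L\sum_{k\in A_l}c_ke_k+\sqrt N\,r_L^\top(\hat\beta-\beta^*). \tag{3.8}$$

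*The first term.* Let $v=J^{-1}w$, and define $P'$ like $P$ with $H_k$ in place of $\phi_k\phi_k^\top$. Lemma 2.2, applied to each polled agent, gives $\|P-P'\|=O_P(\eta)$. Thus $P\succeq\lambda I/2$ with probability tending to one.

Given the seeds, $P'v$ averages $m$ independent vectors of norm at most $1/\lambda$. Their mean is within $2\eta/\lambda$ of $Jv$. Hence, on the event just described,
$$\|\hat v-v\|=\|P^{-1}(J-P)v\|=O_P(\eta).$$

Light cones grow with $t$, and $N^{-1}\sum_k|B_k|/N\le\rho$. It follows that $\mathbb E|D|/N\le m\rho/\eta\le2\eta$, so $|A_0|/N=1-O_P(\eta)$. Given the poll, $\hat v$ is $\mathcal F_D$-measurable. Lemma 2.3 therefore applies to $\hat v^\top S_{A_0}$. By Lemma 2.2, we also have
$$\|r_0\|=\|w-\hat J_{A_0}\hat v\|=O_P(\eta).$$

*The other terms.* Given the poll and all rounds before block $l$, Lemma 2.2 bounds the mean of $\|r_l\|^2$ by
$$(1-\lambda+C\sqrt\eta)^2\|r_{l-1}\|^2\le(1-\lambda/2)^2\|r_{l-1}\|^2 .$$
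The second term of (3.8) is a martingale sum. Given the poll and the initial period, its second moment is at most
$$\frac{\|r_0\|^2}\eta\sum_{l\ge1}l^2(1-\lambda/2)^{2(l-1)}=O_P(\eta).$$
The choice of $L$ gives $\|r_L\|=O_P(\eta/\sqrt d)$, while $\sqrt N\|\hat\beta-\beta^*\|=O_P(\sqrt d)$. So the third term is $O_P(\eta)$. Finally, $Nw^\top G^{-1}w=w^\top J^{-1}w+o_P(1)$. □

For the converse, consider two arms without contexts, with rewards $\mathcal N(\beta_1,1)$ and $\mathcal N(0,1)$. Fix $\varepsilon\in(0,1)$. An ε-greedy algorithm pulls a uniform arm with probability ε, and otherwise pulls an arm $\hat a_k$ computed from the records in $B_k$.

We say that it *learns at the network's rate* if there is a fixed nonincreasing function $\Psi\le1$, tending to zero at infinity, such that
$$\mathbb P(\hat a_k\text{ is the worse arm})\le\Psi\big(|\beta_1|\sqrt{|B_k|}\big)\qquad\text{for }0<|\beta_1|\le1 .$$
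By Chebyshev's inequality, comparing inverse probability weighted means over $B_k$ has this property on every network.

**Theorem 3.4.** *Suppose that $\rho\not\to0$ and that the ε-greedy algorithm learns at the network's rate. Let $N_1$ be the number of pulls of arm 1. No estimator $\tilde\beta_1$, even one that knows the algorithm, satisfies*
$$\sqrt{N_1}(\tilde\beta_1-\beta_1)\xrightarrow{d}\mathcal N(0,1)$$
*under $\beta_1=\theta/\sqrt N$ for every fixed $\theta\in\mathbb R$.*

The proof combines a differentiation identity of the kind used by Woodroofe [23] with the integration by parts behind the van Trees inequality [7].

*Proof.* In this proof, let $Q=N_1/N$, $\lambda=\varepsilon/4$, $\mathcal E=\{Q\ge\lambda\}$ and $g(\theta)=\mathbb E_\theta[\mathbf 1_{\mathcal E}/Q]$. The exploration coins alone give $\mathbb P_\theta(\mathcal E)\to1$ uniformly in $\theta$.

**Step 1: the design responds to $\theta$.** Pass to a subsequence on which the empirical distribution of the numbers $|B_k|/N$ converges to a law $\nu$ with $\mu:=\nu((0,1])>0$. Choose $\tau_N\to0$ so slowly that $\mathcal S=\{k:|B_k|\le\tau_NN\}$ satisfies $|\mathcal S|/N\to1-\mu$. Write $Q=X+Y$, where $X$ is the contribution of $\mathcal S$.

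The actions of any $r$ decisions in $\mathcal S$ are determined by coins and at most $r\tau_NN$ rewards forming a closed set. Their laws under $\theta=a$ and $\theta=-a$ thus have divergence at most $2a^2r\tau_N$. Hence $\mathbb E_aX^r-\mathbb E_{-a}X^r\to0$ for each $r$. By polynomial approximation,
$$\mathbb E_aF(X)-\mathbb E_{-a}F(X)\to0\quad\text{for every continuous }F. \tag{3.9}$$

Put $y_+=\mu(1-\varepsilon/2)$ and $y_-=\mu\varepsilon/2$. Outside $\mathcal S$, the empirical distribution of $|B_k|/N$ converges to the restriction of $\nu$ to $(0,1]$. The learning condition and the law of large numbers for the coins give
$$\lim_{a\to\infty}\limsup_N\mathbb E_{\pm a}|Y-y_\pm|=0 .$$
Let $F_\pm(x)=1/\max\{x+y_\pm,\lambda\}$. Then $g(\pm a)-\mathbb E_{\pm a}F_\pm(X)$ vanishes in the same double limit. Since $(1-\mu)\varepsilon/2-o_P(1)\le X\le1-\mu+o(1)$, we have $F_-(X)-F_+(X)\ge\mu(1-\varepsilon)-o_P(1)$. By (3.9), for a fixed large $a$ and all large $N$,
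$$g(-a)-g(a)\ge c_0:=\mu(1-\varepsilon)/2. \tag{3.10}$$

**Step 2: a risk inequality.** Let $W=N^{-1/2}\sum_{a_k=1}y_k$ and $Z_\theta=(W-\theta Q)/\sqrt Q$. The likelihood ratio of the whole record is $\mathsf L_\theta=e^{\theta W-\theta^2Q/2}$. Therefore $\partial_\theta\mathsf L_\theta=\sqrt Q\,Z_\theta\mathsf L_\theta$ and
$$g''(\theta)=\mathbb E_\theta[\mathbf 1_{\mathcal E}(Z_\theta^2-1)].$$

For a bounded estimator $\tilde\theta$, put $\mathcal R(\theta)=\mathbb E_\theta[\mathbf 1_{\mathcal E}Q(\tilde\theta-\theta)^2]$ and $U=\sqrt Q(\tilde\theta-W/Q)$. The loss equals $Z_\theta^2+2UZ_\theta+U^2$, and $U$ does not depend on $\theta$. For a compactly supported Lipschitz weight $p\ge0$, integration by parts gives
$$\int p\,\mathsf L_\theta(2UZ_\theta+U^2)\,d\theta=\int\mathsf L_\theta\Big(pU^2-\frac{2Up'}{\sqrt Q}\Big)d\theta\ge-\frac1Q\int\mathsf L_\theta\frac{p'^2}p\,d\theta .$$
Taking expectations on $\mathcal E$ yields
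$$\int p(\theta)\{\mathcal R(\theta)-\mathbb P_\theta(\mathcal E)\}\,d\theta\ge-\int p'g'-\frac1\lambda\int\frac{p'^2}p. \tag{3.11}$$

**Step 3: choice of the weight.** Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\ell>a$ and $s=c_0\lambda/8$, take
$$p(\theta)=\chi(\theta/\ell)^2\big(1+s\max\{-1,\min\{\theta/a,1\}\}\big).$$
Then $p'=s/a$ on $(-a,a)$, and elsewhere $p'$ vanishes outside $\ell\le|\theta|\le2\ell$. On the latter set, integrate by parts once more and use $0\le g\le1/\lambda$. With (3.10), this gives
$$-\int p'g'\ge\frac{sc_0}a-\frac C\ell,\qquad\int\frac{p'^2}p\le\frac{4s^2}a+\frac C\ell .$$
For a fixed large $\ell$, the right side of (3.11) is thus at least $sc_0/(4a)>0$.

Suppose the estimator in the statement exists, and let $\tilde\theta$ be $\sqrt N\tilde\beta_1$ clipped to $[-2\ell,2\ell]$. On the support of $p$, clipping does not increase the loss and bounds it by $16\ell^2$. Hence $\limsup_N\mathcal R(\theta)\le1$ there. By the reverse Fatou lemma, the left side of (3.11) has limit superior at most zero, a contradiction. □

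Theorems 3.3 and 3.4 show that $\rho\to0$ is the exact condition under which fixed-design accuracy can be guaranteed for all algorithms with an exploration floor. By Proposition 2.1, every such network has minimax regret of larger order than $\sqrt N$.

## 4 Examples

The table evaluates the thresholds under Assumptions 2.1–2.2 and the dimension conditions of Theorems 3.2(ii) and 3.3. In the first and third rows, neighbors exchange messages after every round.

| Communication pattern | Cone size at round $t$ | $\rho$ | Least squares valid for all algorithms | Fixed-design limit attainable for all algorithms |
|---|---|---|---|---|
| Fixed connected graph | $nt-O(1)$ | $\to2/3$ | no | no |
| No communication | $t-1$ | $\asymp n^{-1/2}$ | iff $n/d\to\infty$ | iff $n\to\infty$ |
| Ring with $n\ge T$ | $\asymp t^2$ | $\asymp\sqrt{T/n}$ | iff $n/(dT)\to\infty$ | iff $n/T\to\infty$ |

The results also apply when almost all decisions are dependent, so that normal approximation under local dependence [3] gives no conclusion.

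First, suppose that one agent broadcasts to all others, who do not reply. A single early reward can steer the whole network, so $G/N$ may have a random limit. Nevertheless, $\rho^2\le2/n$.

Second, suppose that half of the agents only transmit, and each remaining agent listens to its own random fraction $\delta$ of them. If $\delta^2n\to\infty$, almost every pair of listeners shares a source. Nevertheless, $\rho^2\le\delta+1/n$. In fixed dimension, Wald inference is therefore valid for every algorithm with an exploration floor as soon as $\delta\to0$.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

List $D$ in order of rounds, and then $D^c$ in order of rounds. This enumeration is admissible because $D$ is closed.

The pair $(\phi_k,e_k)$ is a function of $\omega_0$, $\omega_k$ and the seeds in $B_k$. All other seeds are jointly independent of these. Conditioning additionally on any of them does not change its law, which proves (i).

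By (i), the terms $\phi_ke_k$ are martingale differences with conditional covariances $H_k$ in every admissible enumeration. Thus $\mathbb E\|S_D\|^2=\mathbb E\operatorname{tr}J_D\le d|D|/N$, which gives the first bound in (ii).

When $D$ is listed first, $V$ is known before every term of $S_{D^c}$. So $V^\top S_{D^c}$ has mean zero and second moment $\mathbb E[V^\top J_{D^c}V]\le\mathbb E\|V\|^2$. □

### 5.2 Proof of Lemma 2.2

Fix a unit vector $u$. The variables $X_k=(u^\top\phi_k)^2-u^\top H_ku$ are martingale differences. By Assumption 2.2, their conditional moment generating functions are at most $e^{Cs^2}$ for $|s|\le c$. Chernoff's method gives
$$\mathbb P\Big(\Big|\sum_{k\in A}X_k\Big|>x\Big)\le2\exp\big(-c\min\{x^2/|A|,\,x\}\big).$$
The unit sphere has a $1/4$-net with at most $9^d$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on this net [21, Chapter 4]. A union bound and integration in $x$ prove the claim. For the conditional version, list $D$ first. □

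### 5.3 Proof of Lemma 2.3

We use the following martingale central limit theorem [10, Corollary 3.1 and the subsequent remarks]. Suppose that, in a martingale difference array, the sum of conditional variances tends to $1$ in probability and the sum of fourth moments tends to $0$. Then the row sums converge to $\mathcal N(0,1)$.

Let $\sigma^2=w^\top J^{-1}w\in[1,1/\lambda]$ and $\hat\sigma^2=\max\{w^\top V,1\}$. Since $\|J-J_A\|\le1-|A|/N$, both $\hat\sigma^2$ and $V^\top J_AV$ equal $\sigma^2+o_P(1)$.

Reveal the randomization, then $\mathcal F_D$, then the remaining seeds in order of rounds. The variables
$$\frac{V^\top\phi_ke_k}{\hat\sigma\sqrt N},\qquad k\in A,$$
are martingale differences. Their conditional variances sum to $V^\top J_AV/\hat\sigma^2$, which tends to $1$ in probability. Their fourth moments sum to $O(1/N)$ by Assumptions 2.1–2.2. The central limit theorem and $\hat\sigma/\sigma\to1$ in probability complete the proof. □
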